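\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Turing-Universal Learning,\\ and Distributions with No Optimal Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner has \emph{scaling exponent} $\alpha$ on a distribution if its test error decays like $n^{-\alpha}$. Universal search suggests that a single learner can match, on every distribution, the best exponent available within a given runtime \citep{nakkiran}. We determine how much of this survives when the cost of making predictions is counted.

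For learners that train in time $n^t$ and predict in time $n^p$, we characterize exactly which guarantees one learner can give simultaneously. The optimal exponent can always be matched if it is at most $\theta=\min\{1,t-p\}$. Above $\theta$ we prove a speedup theorem: there is a single distribution on which \emph{every} learner is beaten by another with a strictly larger exponent. If a prediction may cost as much as training, then $\theta=0$. The best universal learners also improve on hold-out selection. In linear time, for exponents up to $1$, the fraction of the optimal exponent that can be guaranteed is $(\sqrt5-1)/2$. Our lower bounds are unconditional. Under the LWE assumption and the Strong Exponential Time Hypothesis, they also hold for distributions with short inputs.
\end{abstract}

\section{Introduction}

The test error of a learning algorithm often decays as a power $n^{-\alpha}$ of the number of samples \citep{hestness,kaplan}. The exponent depends on the algorithm, and a better exponent eventually outweighs any constant factor. It is therefore natural to ask whether the search for better exponents ever ends.

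\citet{nakkiran} argued that asymptotically it has ended already. The \emph{Turing-universal learner} of that paper trains the first $\log n$ Turing machines and keeps the predictor with the least hold-out error. The main theorem there compares it with any learner whose training and predictions each take time $T(n)$. It states that the universal learner matches every exponent $\alpha<1/2$ of such a competitor, and that it runs in time $\tO(T(n))$.

The error bound is correct. The runtime bound, however, omits the hold-out step, which makes $0.01n$ predictions at a cost of up to $T(n)$ each. One might expect a better selection rule to remove this cost. We show that no algorithm can, and we find exactly what is achievable instead.

Fix a training budget $\tO(n^t)$ and a budget $\tO(n^p)$ for each prediction. Say that a learner \emph{meets the target} $(\alpha,a)$, where $a\le\alpha$, if it attains exponent $a$ on every distribution on which some learner attains exponent $\alpha$. We prove that one learner can meet all targets in a computably enumerable set if and only if every two of them, $(\alpha,a)$ and $(\beta,b)$, satisfy
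\begin{equation}\label{eq:main}
b>\alpha\quad\Longrightarrow\quad a\le\min\Big\{1,\ t-p\,\frac b\beta\Big\}.
\end{equation}
This characterization and its proof give three conclusions.
\begin{itemize}
\item \emph{Universality has a sharp threshold.} One learner can match all exponents up to $\theta:=\min\{1,t-p\}$, and no larger range. Matching all exponents below $1/2$ against time-$T(n)$ competitors requires a slowdown of essentially $\sqrt n$.
\item \emph{Above the threshold, an optimal learner need not exist.} For every $\alpha^*>\theta$, there is a distribution on which exponents arbitrarily close to $\alpha^*$ are attained, while every learner has exponent strictly below $\alpha^*$. This includes learners designed for that distribution.
\item \emph{The price of universality is explicit.} One learner can secure a fraction $\rho$ of every optimal exponent up to $A$ exactly when $\rho^2A\le\min\{1,t-p\rho\}$. For $t=p=A=1$ the boundary is $\rho=0.618\ldots$. Hold-out selection, with training and validation sizes balanced to fit the budget, guarantees $\rho=1/2$.
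\end{itemize}

\paragraph{Proof Overview.}
A single exponent $\gamma$ can be matched without validating the final predictor. We enumerate learners, discard those caught violating the rate $n^{-\gamma}$ at tiny sample sizes, and run the first survivor.

Two targets can then be met in one of two ways. If $[a,\alpha]$ and $[b,\beta]$ intersect, we aim for an exponent in the intersection. If $b>\alpha$, we train the learner for $\beta$ on only $n^{b/\beta}$ samples and check it on $n^a$ more. Condition~\eqref{eq:main} says that we can afford this check. Finally, if $h_{ij}$ is the predictor built for targets $i$ and $j$, then the vote
\[
f(x)=\max_i\min_j h_{ij}(x)
\]
meets all targets at once. Many of the voters are never evaluated during training.

For the lower bounds, an input carries a \emph{lock}: a bit that is expensive to read. In a \emph{clean} region of the distribution, the bit is the label. In a \emph{trap} region, it is occasionally wrong. The learner cannot open enough locks to tell which case it is in. If it ignores the locks it loses on a clean region, and if it trusts them it loses on a trap. We add regions at increasing scales, each time choosing a type on which the learner loses. Interleaving this process over all learners gives the speedup theorem.

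\paragraph{Remarks on Real Machines.}
The threshold depends on how many predictions fit in the training budget. A neural network trained with one pass over its data has $t=p+1$. Then $\theta=1$, and hold-out selection is affordable. At the other extreme, $p=t$, are brute-force nearest neighbors, in-context learning, and methods that spend most of their compute on search at test time. When such methods are admitted, our negative results apply at every exponent, including the small ones measured in practice.

\paragraph{Limitations.}
Our learner has an astronomically long transient phase. Our hard distributions are artificial, and they defeat a learner along a sparse sequence of sample sizes, which suffices to refute a bound claimed for all large $n$. The unconditional lower bounds use inputs that are expensive to read. For short inputs we need complexity assumptions. Like \citet{nakkiran}, we measure total test error. The hard distributions are noiseless, so the negative results also hold for error in excess of the Bayes error. We do not claim that \eqref{eq:main} is sufficient in that setting.

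\paragraph{Remarks on No-Free-Lunch.}
Turing-universal learning avoids the classical No-Free-Lunch theorems by fixing the distribution before the sample size, and by competing only with computable learners. Our speedup theorem grants both concessions, and even fixes the distribution before the learner. Thus scaling exponents behave like the search problems of \citet{levin} up to $\theta$. Beyond $\theta$ they can behave like the functions of \citet{blum}, which have no fastest program.

\paragraph{Related Works.}
The closest work is \citet{nakkiran}. Distribution-dependent rates relative to a fixed hypothesis class are classified by \citet{bousquet} and \citet{hanneke}, and \citet{hogsgaard} study their compatibility with minimax rates. These results are statistical and impose no time budget. \citet{agarwal} give oracle inequalities for model selection when a compute budget is divided among model classes. That adaptation can have a statistical price is classical \citep{lepski}.

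Several of our tools are borrowed. The single-exponent learner (Lemma~\ref{lem:single}) applies identification by enumeration \citep{gold}, and we claim no novelty for it. Building a global solution from pairwise ones by lattice operations is the idea behind the theorem of \citet{baker}. Placing hard instances at separated scales is standard \citep{antos}. Our short locks follow the time-lock puzzles of \citet{bitansky}, which hide a worst-case computation in a succinct encoding. See also \citet{ball} for proofs of work from fine-grained assumptions. The contributions here are the characterization, the learner that attains it, and the speedup theorem.

\section{Formal Statements}

\subsection{Definitions}

Inputs lie in $\{0,1\}^*$ and labels in $\{0,1\}$. Logarithms are base $2$, and $\tO$ hides constants and powers of $\log n$. Machines have random access to their input and memory.

Fix rationals $t\ge1$ and $0<p\le t$, and put $\theta=\min\{1,t-p\}$. A \emph{learner} is a randomized machine that, on any $n$ samples, halts in $\tO(n^t)$ steps and outputs a predictor. The predictor is a deterministic program, possibly with stored tables, that halts in $\tO(n^p)$ steps on every input. The learning curve and the \emph{exponent} of $\cA$ on a distribution $\cD$ are
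\[
G_{\cA,\cD}(n)=\Pr_{Z\sim\cD^n,\ (x,y)\sim\cD}\big[\cA(Z)(x)\ne y\big],
\qquad
e(\cA,\cD)=\liminf_{n\to\infty}\frac{\log(1/G_{\cA,\cD}(n))}{\log n}.
\]
The \emph{optimal exponent} $\alpha^*(\cD)$ is the supremum of $e(\cA,\cD)$ over all learners. We say that $\cA$ \emph{attains} $\alpha$ on $\cD$ if $G_{\cA,\cD}(n)=\tO(n^{-\alpha})$, where the hidden factors may depend on $\cD$.

A \emph{target} is a pair of rationals $(\alpha,a)$ with $0<a\le\alpha$. A learner \emph{meets} it if it attains $a$ on every $\cD$ on which some learner attains $\alpha$.

A distribution is \emph{noiseless} if $y$ is a function of $x$. It has \emph{short inputs} if $\E|x|^k<\infty$ for all $k$. In that case a training set has expected total length $O(n)$, so a learner can read all of it. The following assumption is used only to make our hard distributions have short inputs.

\begin{assumption}\label{as}
\leavevmode
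\begin{enumerate}
\item[(i)] For no $\eps>0$ does a bounded-error algorithm decide satisfiability of CNF formulas with $\nu$ variables and at most $\nu^2$ clauses in time $O(2^{(1-\eps)\nu})$.
\item[(ii)] \emph{Laconic function evaluation} exists. That is, let $\lambda$ be a security parameter, and let $C$ be a circuit with one output bit whose input length and depth are at most $k$. One can
\begin{itemize}
\item sample a public string $\crs$ in time $\mathrm{poly}(\lambda,k)$;
\item compute a digest from $(\crs,C)$ in time $|C|\,\mathrm{poly}(\lambda,k)$;
\item sample a ciphertext $\mathsf{Enc}(z)$ from $\crs$, the digest and an input $z$, in time $\mathrm{poly}(\lambda,k)$;
\item decrypt deterministically, given $(\crs,C)$, in time $|C|\,\mathrm{poly}(\lambda,k)$, obtaining $C(z)$ except with probability negligible in $\lambda$.
\end{itemize}
If $C$ has polynomial size, and $C,z,z'$ are fixed in advance with $C(z)=C(z')$, then polynomial-size circuits distinguish $(\crs,\mathsf{Enc}(z))$ from $(\crs,\mathsf{Enc}(z'))$ with negligible advantage.
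\end{enumerate}
\end{assumption}

Part (i) follows from the randomized Strong Exponential Time Hypothesis by the sparsification lemma \citep{ip,ipz}. \citet{qww} construct a scheme as in (ii) from the hardness of Learning With Errors (LWE) with subexponential modulus-to-noise ratio.

\subsection{Statements}

We need one subroutine. A real $\gamma>0$ is \emph{enumerable} if some program lists rationals whose supremum is $\gamma$.

\begin{lemma}[One Exponent]\label{lem:single}
From a program enumerating $\gamma$ one can construct a learner $V_\gamma$ that attains $\gamma$ on every distribution on which some learner attains $\gamma$. Its time bounds do not depend on $\gamma$.
\end{lemma}

Let $\cT=\{(\alpha_i,a_i)\}_{i\ge1}$ be a finite or infinite set of targets, listed by a program. Write $I_i=[a_i,\alpha_i]$ and $s_i=a_i/\alpha_i$. Call an ordered pair $(u,v)$ \emph{checkable} if
\[
a_u<a_v\quad\text{and}\quad a_u\le\min\{1,\ t-ps_v\}.
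\]
Call $j>i$ \emph{nested in $i$} if $I_j$ lies in the interior of $I_i$ and $(i,j)$ is not checkable. When such $j$ exist, put $\gamma_i=\sup\{a_j: j\text{ is nested in }i\}$. This number is enumerable, uniformly in $i$.

\begin{algorithm}
\caption{Max--Min Learner $\cA_\cT$}\label{alg}
\begin{algorithmic}[1]
\Require A set $Z$ of $n$ samples. (If $n$ is too small for some step, return the constant $0$.)
\State List $\cT$ for $\log n$ steps. Call a listed target \emph{active} if its numerators and denominators are at most $\log\log n$.
\For{all active $i\le j$}
\If{$\{i,j\}=\{u,v\}$ with $(u,v)$ checkable}
\State Train $\lceil\log^2n\rceil$ copies of $V_{\alpha_v}$, each on its own $\lfloor n^{s_v}/\log^3n\rfloor$ samples.
\State Test each copy on its own $\lfloor n^{a_u}/\log^3n\rfloor$ further samples.
\State $h_{ij}\gets$ the first copy that makes no mistake, or $V_{\alpha_u}(Z)$ if there is none.
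\ElsIf{some $\gamma\in\{a_i,\alpha_i\}$ lies in $I_j$}
\State $h_{ij}\gets V_\gamma(Z)$
\Else
\State $h_{ij}\gets V_{\gamma_i}(Z)$
\EndIf
\State $h_{ji}\gets h_{ij}$
\EndFor
\State \Return $f(x)=\max_i\min_jh_{ij}(x)$, with $i,j$ ranging over active targets.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Upper Bound]\label{lem:upper}
If every ordered pair of targets in $\cT$ satisfies \eqref{eq:main}, then Algorithm~\ref{alg} is a learner, and it meets every target in $\cT$.
\end{lemma}

\begin{lemma}[Lower Bound]\label{lem:lower}
Let $(\alpha,a)$ and $(\beta,b)$ be targets with $b>\alpha$ and $a>\min\{1,t-pb/\beta\}$. Let $U$ be any algorithm whose training and predictions each take time $\tO(n^t)$. There are a noiseless distribution $\cD$ and a learner $\cA$ with training time $\tO(n)$ such that one of the following holds:
\begin{enumerate}
\item $\cA$ attains $\alpha$ on $\cD$, and $e(U,\cD)<a$;
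\item $\cA$ attains $\beta$ on $\cD$, and $e(U,\cD)<b$.
\end{enumerate}
Under Assumption~\ref{as}, $\cD$ can be taken to have short inputs.
\end{lemma}

The lemmas are proved in Appendix~\ref{app}. Together they give our first theorem.

\begin{theorem}[Characterization of Universal Learners]\label{thm:char}
Let $\cT$ be a computably enumerable set of targets. Some learner meets every target in $\cT$ if and only if all $(\alpha,a),(\beta,b)\in\cT$ satisfy \eqref{eq:main}. Under Assumption~\ref{as}, the same equivalence holds when only distributions with short inputs are considered.
\end{theorem}

\begin{corollary}[Price of Universality]\label{cor:ratio}
Let $A>0$ and $\rho\in(0,1]$ be rational. There is a learner $U$ with
\[
e(U,\cD)\ge\rho\cdot\min\{\alpha^*(\cD),A\}\quad\text{for every }\cD
\]
if and only if $\rho^2A\le\min\{1,t-p\rho\}$.
\end{corollary}

\begin{proof}
Suppose the inequality holds. Take the targets $(\alpha,\rho\alpha)$ for all rational $\alpha\in(0,A]$. If $\rho\beta>\alpha$, then $\rho\alpha<\rho^2A$, so \eqref{eq:main} holds. Every $\alpha<\alpha^*(\cD)$ is attained on $\cD$, so $\cA_\cT$ has the required exponent.

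Conversely, such a $U$ meets $(\alpha,\rho'\alpha)$ for all positive rationals $\rho'<\rho$ and $\alpha\le A$. Apply \eqref{eq:main} with $\beta=A$ and $\alpha\uparrow\rho'A$, and then let $\rho'\uparrow\rho$.
\end{proof}

\begin{remark}
Take $T(n)=n^p$ with $p\ge1$. No algorithm with the error guarantee of \citet[Theorem~1]{nakkiran} on the domain $\{0,1\}^*$ can train and predict in time $\tO(n^t)$ with $p\le t<p+1/2$. To see this, pick $t-p<\alpha<\beta<1/2$, and apply Lemma~\ref{lem:lower} with $a$ and $b$ slightly below $\alpha$ and $\beta$. The competitor fits within $T(n)$ steps if it uses only $n/\mathrm{polylog}(n)$ samples, which does not change its exponent. On the other hand, $t=p+1/2$ suffices to match all these exponents, by Corollary~\ref{cor:ratio}.
\end{remark}

In Lemma~\ref{lem:lower} the distribution depends on the algorithm. Our second theorem removes this dependence.

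\begin{theorem}[Speedup for Scaling Laws]\label{thm:speedup}
\leavevmode
\begin{enumerate}
\item There is a learner $U$ with $e(U,\cD)=\alpha^*(\cD)$ for every $\cD$ such that $\alpha^*(\cD)\le\theta$.
\item For every real $\alpha^*>\theta$, there is a noiseless distribution $\cD$ such that
\[
\alpha^*(\cD)=\alpha^*,\qquad\text{but}\qquad e(\cA,\cD)<\alpha^*\ \text{ for every learner }\cA.
\]
Under Assumption~\ref{as}, $\cD$ can be taken to have short inputs.
\end{enumerate}
\end{theorem}

\section{Conclusions}

Whether scaling exponents can be optimized once and for all depends on how many predictions a learner can afford to check. For optimal exponents up to $\min\{1,t-p\}$, a single algorithm suffices. Beyond this point, universal learners face the trade-off \eqref{eq:main}, and on some distributions every algorithm can be improved. It remains open whether part (ii) of Assumption~\ref{as} is needed for short inputs. Our examples are also built by diagonalization, which leaves a broader question. \emph{Is there a natural learning problem with no best scaling exponent?}

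\appendix

\section{Proofs}\label{app}

We begin with the property of the final vote.

\begin{fact}\label{fact}
Let $(h_{ij})$ be a finite symmetric $0/1$ matrix. If every entry of some row equals $y$, then $\max_i\min_jh_{ij}=y$.
\end{fact}

\begin{proof}
A row of ones has minimum $1$. A row of zeros gives a column of zeros, so every row has minimum $0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}

Let $L(m)=\lceil\log(m+2)\rceil$, so that $L(m)\ge2$ for $m\ge1$. A \emph{candidate} is a pair $(M,d)$ of a machine and a positive integer. On $m$ samples it runs $M$ for at most $m^tL(m)^d$ steps, and limits the resulting predictor to $m^pL(m)^d$ steps. Any failure produces the label $0$. Fix an enumeration of the candidates.

An \emph{audit} is specified by a candidate $(M,d)$, an integer $m\ge1$, and a rational $q$ listed by the program for $\gamma$. It consists of $\lceil n^{1/4}\rceil$ independent trials. Each trial trains the candidate on $m$ fresh samples and tests it on one more. The audit rejects the candidate if the fraction of mistakes exceeds $2m^{-q}L(m)^d$.

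On $n$ samples, $V_\gamma$ spends $\sqrt n$ steps running audits in a fixed order, skipping those with $m>\log n$. For large $n$ this uses only the first half of the samples. It then takes the first unrejected candidate $(M,d)$ among the first $\log n$, and trains it on
\[
m=\Big\lfloor \frac n{2L(n)^{\lceil d/p\rceil}}\Big\rfloor
\]
samples from the second half. If there is no such candidate, or if $m=0$, it outputs the constant $0$. Since $m^pL(m)^d\le n^p$ and $m^tL(m)^d\le n^t$, the time bounds hold, with a simulation overhead that is polylogarithmic and independent of $\gamma$.

Suppose some learner $M^*$ attains $\gamma$ on $\cD$. For large enough $d^*$, the candidate $(M^*,d^*)$ has error at most $m^{-\gamma}L(m)^{d^*}$ for all $m\ge1$. Since $q\le\gamma$, an audit rejects it only if the empirical error exceeds its mean by at least $m^{-\gamma}\ge(\log n)^{-\gamma}$. By Hoeffding's inequality and a union bound, it is rejected with probability $n^{-\omega(1)}$.

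Call a candidate $(M,d)$ \emph{bad} if its error exceeds $3m^{-\gamma}L(m)^d$ for some $m$. Its error at this $m$ then exceeds $3m^{-q}L(m)^d$ for some listed $q$. For large $n$ the corresponding audit is completed, and it rejects with probability $1-n^{-\omega(1)}$.

Hence, with probability $1-n^{-\omega(1)}$, the chosen candidate is not bad and comes no later than $(M^*,d^*)$. There are finitely many such candidates, and the final training set is independent of the choice. So the error of $V_\gamma$ is $\tO(n^{-\gamma})$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

\paragraph{Unchecked pairs.}
Let $i\le j$, and suppose that neither $(i,j)$ nor $(j,i)$ is checkable. We claim that the algorithm uses $V_\gamma$ for some $\gamma\in I_i\cap I_j$.

By \eqref{eq:main}, $(u,v)$ is checkable whenever $\alpha_u<a_v$. So $I_i$ and $I_j$ intersect. If an endpoint of $I_i$ lies in $I_j$, the claim is immediate. Otherwise $j$ is nested in $i$, so $\gamma_i$ is defined and $\gamma_i\ge a_j$. Suppose $\gamma_i>\alpha_j$. Then some $j'$ nested in $i$ has $a_{j'}>\alpha_j$, and \eqref{eq:main} gives
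\[
a_i<a_j\le\min\{1,\ t-ps_{j'}\}.
\]
As $a_i<a_{j'}$, this makes $(i,j')$ checkable, a contradiction. Hence $\gamma_i\in I_j\subset I_i$, proving the claim. By Lemma~\ref{lem:single}, the learner used for this pair meets both targets.

\paragraph{Checked pairs.}
Let $(u,v)$ be checkable and active. Put $R=\lceil\log^2n\rceil$ and $k=\lfloor n^{a_u}/\log^3n\rfloor$. Since $a_u,s_v\le1$, there are enough samples for the $R$ copies and their tests to be independent.

Suppose $\alpha_u$ is attained on $\cD$. A copy with test error $\ell$ passes with probability $(1-\ell)^k$, and $\ell(1-\ell)^k\le1/k$. So the expected error of $h_{uv}$ is at most
\begin{equation}\label{eq:low}
R/k+G_{V_{\alpha_u},\cD}(n)=\tO(n^{-a_u}).
\end{equation}
This bound does not depend on $v$.

Suppose $\alpha_v$ is attained on $\cD$. Each copy has expected error $\eps_n=\tO(n^{-s_v\alpha_v})=\tO(n^{-a_v})$, so it fails its test with probability at most $k\eps_n$. Both targets are active, so $a_v-a_u\ge(\log\log n)^{-2}$. Hence $k\eps_n\le1/2$ for all $n$ beyond a threshold that does not depend on $u$. The expected error of $h_{uv}$ is then at most
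\begin{equation}\label{eq:high}
R\eps_n+2^{-R}=\tO(n^{-a_v}).
\end{equation}
This bound does not depend on $u$.

\paragraph{The vote.}
Fix a target $i$ and a distribution on which $\alpha_i$ is attained. The target is active for all large $n$. The checked entries of row $i$ have expected error $\tO(n^{-a_i})$ uniformly, by \eqref{eq:low} and \eqref{eq:high}. Each unchecked entry of row $i$ uses $V_\gamma$ with $\gamma\in I_i$ and $\gamma\in\{a_l,\alpha_l,\gamma_l\}$ for some $l\le i$. These are finitely many learners, so they too have error $\tO(n^{-a_i})$ uniformly. By Fact~\ref{fact}, $f$ errs only where some entry of row $i$ errs. The row has at most $\log n$ entries, so $\cA_\cT$ attains $a_i$.

\paragraph{Runtime.}
The algorithm trains polylogarithmically many predictors, each in time $\tO(n^t)$. The tests for a checked pair take time $\tO(n^{a_u+ps_v})\le\tO(n^t)$. Evaluating $f$ takes time $\tO(n^p)$. \qed

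\subsection{Locks}

In this subsection and the next, fix rationals
\begin{equation}\label{eq:params}
\sigma\in(0,p]\qquad\text{and}\qquad c>\min\{1,\ t-\sigma\}.
\end{equation}
A \emph{lock scheme} specifies, for each $n$, a random public parameter and then two distributions $\Lock(0)$ and $\Lock(1)$ on strings. Both have finite support and rational probabilities. For large $n$, an opening algorithm always recovers $v$ from $\Lock(v)$ within $n^\sigma$ steps. Each lock starts with its type and parameters, so one opening algorithm serves all our schemes.

A \emph{tester} is a randomized algorithm with runtime $\tO(n^t)$. It receives $n+1$ copies of $\Lock(1)$, and $n$ \emph{challenge} locks whose bits are i.i.d.\ Bernoulli$(\delta)$. The locks are independent given their shared public parameter. Let $q_n(\delta)$ be the probability that the tester accepts.

\begin{lemma}\label{lem:locks}
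There is a lock scheme such that, for every tester and infinitely many $n$,
\begin{equation}\label{eq:lock}
q_n(0)<0.4\qquad\text{or}\qquad q_n(\delta)>0.3\ \text{ for some rational }\delta\in[n^{-c},1].
\end{equation}
Under Assumption~\ref{as}, for every $\eps>0$ there is such a scheme whose locks have length at most $n^\eps$ for large $n$.
\end{lemma}

\begin{proof}
The function $q_n$ is a polynomial in $\delta$, so it suffices to find a real $\delta$. If $c>1$, let the lock be the bit itself. Then $|q_n(n^{-c})-q_n(0)|\le n^{1-c}\to0$, which gives \eqref{eq:lock}. Otherwise $c>t-\sigma$, and we fix a rational $\sigma'\in(0,\sigma)$ with $\sigma'+c>t$.

\emph{Long locks.} Let $\Lock(v)$ be a uniformly random string of length $\lceil n^{\sigma'}\rceil$ with parity $v$. Any proper subset of its bits is uniform. We may therefore postpone drawing $v$ until the tester reads the last unread bit of the lock. This happens for at most $\tO(n^{t-\sigma'})$ challenge locks. Couple the runs for $\delta=0$ and $\delta=n^{-c}$ until one of these draws equals $1$. This gives $|q_n(n^{-c})-q_n(0)|\le\tO(n^{t-\sigma'-c})\to0$.

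\emph{Short locks.} Put $\nu_1=\lfloor c\log n\rfloor$ and $\nu_2=\lfloor\sigma'\log n\rfloor$. Let $C$ be the circuit that takes a CNF formula $\Phi$, with $\nu_1+\nu_2$ variables and at most $(\nu_1+\nu_2)^2$ clauses, and a string $\xi\in\{0,1\}^{\nu_1}$, and computes
\[
C(\Phi,\xi)=\bigvee_{\xi'\in\{0,1\}^{\nu_2}}\Phi(\xi,\xi').
\]
It can be built in time $\tO(n^{\sigma'})$, and its depth and input length are polylogarithmic. Choose $0<\eps'<\min\{\eps,\ \sigma-\sigma',\ \sigma'+c-t\}$. Take $\lambda=\lceil n^\kappa\rceil$, with a rational $\kappa>0$ so small that all factors $\mathrm{poly}(\lambda,k)$ in Assumption~\ref{as}(ii) are $O(n^{\eps'})$.

The public parameter is $\crs$. Let $\Phi_v$ be a formula that is identically $v$. Let $\Lock(v)$ consist of $\nu_1,\nu_2,\crs$ and $\mathsf{Enc}(\Phi_v,0^{\nu_1})$. In the negligible event that this does not decrypt to $v$, replace it by $v$ in the clear. For large $n$ the length is at most $n^\eps$, and opening takes $\tO(n^{\sigma'+\eps'})\le n^\sigma$ steps.

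Suppose that for some tester and all large $n$, we have $q_n(0)\ge0.4$ and $q_n(\delta)\le0.3$ throughout $[n^{-c},1]$. Let $\Phi$ be a formula with $\nu$ variables and at most $\nu^2$ clauses. Take the least $n$ with $\nu_1+\nu_2\ge\nu$, and pad $\Phi$ with unused variables. Then $n^{\sigma'+c}=O(2^\nu)$. Generate $\crs$, the digest, and $n+1$ encryptions of $(\Phi_1,0^{\nu_1})$. As challenges use $\mathsf{Enc}(\Phi,\xi_1),\dots,\mathsf{Enc}(\Phi,\xi_n)$, with independent uniform $\xi_i$. Run the tester. The total time is $\tO(n^{t+\eps'})$, which is $O(2^{(1-\eps'')\nu})$ for some $\eps''>0$.

The bits $v_i=C(\Phi,\xi_i)$ are i.i.d.\ Bernoulli$(\delta)$. Here $\delta=0$ if $\Phi$ is unsatisfiable, and $\delta\ge2^{-\nu_1}\ge n^{-c}$ otherwise. Condition on the $\xi_i$, and replace the challenges one at a time by $\mathsf{Enc}(\Phi_{v_i},0^{\nu_1})$. The rest of the experiment is a circuit of size $\mathrm{poly}(n)=\mathrm{poly}(\lambda)$. So each replacement has a negligible effect, uniformly in $\Phi$ and the $\xi_i$, and the tester accepts with probability $q_n(\delta)+o(1)$. A constant number of repetitions now decides satisfiability, contradicting Assumption~\ref{as}(i).
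\end{proof}

\subsection{The Hard Distributions}

A \emph{cell} has a serial number $j$, a level $k\in\mathbb{N}$, a rational $r>0$, and a scale $n$. It also has a public parameter for the locks at scale $n$, a rational $\delta\in[0,1]$, and a set $S\subset[N]$ of size $n$, where $N=\lceil n^{1+r}\rceil$. Each of its inputs begins with a self-delimiting \emph{tag} $(j,k,i)$ and a flag that distinguishes two kinds of sample. Each kind has probability $1/2$.
\begin{itemize}
\item A \emph{hint} has $i$ uniform in $S$, contains nothing else, and has label $0$.
\item A \emph{query} has $i$ uniform in $[N]$, contains $\Lock(v)$, and has label $\mathbf 1\{i\in S\}$. Here $v=1$ if $i\in S$, and $v\sim\mathrm{Bernoulli}(\delta)$ otherwise.
\end{itemize}
The cell is \emph{clean} if $\delta=0$, and is a \emph{trap} otherwise. Our distributions are mixtures of cells with distinct serial numbers. All remaining mass is on the empty string, with label $0$. Such a mixture is noiseless.

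\begin{lemma}[Adding One Cell]\label{lem:step}
Let $U$ be an algorithm whose training and predictions each take time $\tO(n^t)$. Fix finitely many cells with rational masses summing to less than $1$, a new serial number $j$, a level $k$, rationals $r,\eta>0$, and a scheme from Lemma~\ref{lem:locks}. For infinitely many $n$, we can add a cell of scale $n$ and mass $w=1/\lceil n^\eta\rceil$ so that the resulting distribution $\cD'$ satisfies
\[
G_{U,\cD'}(n)\ge
\begin{cases}
wn^{-r}/20&\text{if the new cell is clean,}\\
wn^{-c}/20&\text{if it is a trap.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Consider the following tester. It draws $S$ uniformly and simulates $n$ samples from $\cD'$, with the earlier cells hard-wired. For queries of the new cell, it uses an unused copy of $\Lock(1)$ if $i\in S$, and an unused challenge otherwise. Locks are passed by pointer. It trains $U$ on these samples. It then runs the predictor on a query with $i$ uniform in $[N]\setminus S$ and an unused copy of $\Lock(1)$, and accepts if the answer is $1$. This takes time $\tO(n^t)$. Sampling with fair coins changes the probabilities by $o(1)$. Take a large $n$ satisfying \eqref{eq:lock}.

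Suppose $q_n(\delta)>0.3$ for some rational $\delta\ge n^{-c}$, and use a trap with this $\delta$. Queries with $i\notin S$ and $v=1$ have label $0$, and their mass is $\frac w2(1-\frac nN)\delta\ge wn^{-c}/4$. On average over $S$ and the public parameter, $U$ errs on such a query with probability at least $0.29$.

Suppose instead that $q_n(0)<0.4$, and use a clean cell. Draw $S$, then $i\in S$ and $i'\notin S$, all uniformly, and put $S'=(S\setminus\{i\})\cup\{i'\}$. The pair $(S',i)$ is distributed as a uniform set together with a uniform non-member. The distributions $\cD'$ built from $S$ and from $S'$ are at total variation distance at most $\frac w{2n}+\frac wN\le\frac{2w}n$. So the two training sets are at distance at most $2w$. Hence, when trained with $S$, the predictor answers $1$ on the query with index $i$ and a fresh $\Lock(1)$ with probability at most
\[
q_n(0)+2w+o(1)<1/2.
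\]
Queries with $i\in S$ have label $1$, and their mass is $\frac w2\cdot\frac nN\ge wn^{-r}/4$.

In both cases the claimed bound holds on average over $S$ and the public parameter. So it holds for some choice of them.
\end{proof}

\paragraph{The staged construction.}
At stage $j=1,2,\dots$ we name an algorithm $U_j$, a level $k_j$ and a rational $r_j>0$. These may depend on earlier stages. We add cell $j$ by Lemma~\ref{lem:step} with $\eta=1/j$. Under Assumption~\ref{as} we use short locks with $\eps=1/j^2$. Starting from $n_0=w_0=1$, we choose the scale $n_j>n_{j-1}$ so large that:
\begin{enumerate}
\item[(a)] the mass satisfies $w_j\le\min\{w_{j-1}/2,\ 2^{-n_{j-1}}\}$;
\item[(b)] $2(n_j+1)2^{-n_j}\le w_j\,n_j^{-\max\{r_j,c\}}/40$;
\item[(c)] the tag and flag occupy at most $\log^2n_j$ bits, and locks open within $n_j^\sigma$ steps;
\item[(d)] if short locks are used, all inputs of the cell have length at most $2n_j^{1/j^2}$.
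\end{enumerate}
Let $\cD$ be the mixture of all the cells. By (a), the cells after $j$ have total mass at most $2\cdot2^{-n_j}$. A learning curve at $n_j$ is the probability of an event on $n_j+1$ samples, so these cells change it by at most $2(n_j+1)2^{-n_j}$. Using (b) and $w_j\ge n_j^{-1/j}/2$, we get
\begin{equation}\label{eq:fail}
G_{U_j,\cD}(n_j)\ge
\begin{cases}
n_j^{-r_j-1/j}/80&\text{if cell $j$ is clean,}\\
n_j^{-c-1/j}/80&\text{if cell $j$ is a trap.}
\end{cases}
\end{equation}
With short locks, $\cD$ has short inputs. Indeed, for $j\ge2l$, cell $j$ contributes at most
\[
2^lw_jn_j^{l/j^2}\le2^lw_jn_j^{1/(2j)}\le2^l\sqrt{w_j}\le2^{l-j/2}
\]
to $\E|x|^l$, and this is summable in $j$.

The next lemma provides the competitors.

\begin{lemma}[Competitors]\label{lem:comp}
Let $\cD$ come from the staged construction, and let $\gamma>0$. Let $J=\{j>j_0: k_j<K\}$ for some integers $j_0$ and $K$. Suppose that
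\begin{enumerate}
\item[(i)] every cell $j\in J$ is clean and has $pr_j/\sigma\ge\gamma$;
\item[(ii)] all but finitely many $j\notin J$ have $r_j\ge\gamma(1+1/j)$.
\end{enumerate}
Then some learner with training time $\tO(n)$ has error $O(n^{-\gamma})$ on $\cD$.
\end{lemma}

\begin{proof}
The learner reads the first $\log^2n$ bits of each sample, and stores the tags of the hints it finds in a sorted table. Its predictor answers $0$ on anything other than a query. On a query, it decides from the tag whether $j\in J$. If so, it opens the lock and returns the bit. If not, it answers $1$ exactly when the tag is in the table. It is stopped after $2n^p$ steps, with default answer $0$.

Cells in $J$ are clean, so the predictor never errs on label $0$. The points with label $1$ in cell $j$ have mass at most $w_jn_j^{-r_j}$. Let $n$ be large.

Suppose $j\in J$. If $n_j^\sigma\le n^p$, then the tag has $O(\log^2n)$ bits and the lock is opened in time, so there is no error. Otherwise the error on the cell is at most $w_jn^{-pr_j/\sigma}\le w_jn^{-\gamma}$.

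Suppose $j\notin J$ and $r_j\ge\gamma(1+1/j)$. If $n<n_j$, the error on the cell is at most $w_jn^{-\gamma}$. If $n\ge n_j$, each tag with $i\in S$ is missing from the table with probability at most
\[
\exp\Big(-\frac{nw_j}{2n_j}\Big)
\le C_\gamma\Big(\frac{n_j}{nw_j}\Big)^\gamma
\le 2^\gamma C_\gamma\, n_j^{\gamma(1+1/j)}n^{-\gamma},
\]
where $C_\gamma$ depends only on $\gamma$. So the error on the cell is at most $2^\gamma C_\gamma w_jn^{-\gamma}$.

On each of the finitely many remaining cells, the error decays exponentially in $n$. Summing over all cells, with $\sum_jw_j\le1$, completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

Choose a rational $r\in(\alpha,b)$ so close to $b$ that $\sigma:=pr/\beta$ satisfies $a>\min\{1,t-\sigma\}$. Choose a rational $c$ strictly between these two numbers. Since $r<b\le\beta$, condition \eqref{eq:params} holds. Run the staged construction with $U_j=U$, $k_j=1$ and $r_j=r$ at every stage.

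Suppose there are infinitely many traps. Then $e(U,\cD)\le c<a$ by \eqref{eq:fail}. Since $r>\alpha$, Lemma~\ref{lem:comp} with $J=\emptyset$ gives a learner that attains $\alpha$.

Otherwise, all cells after some $j_0$ are clean. Then $e(U,\cD)\le r<b$ by \eqref{eq:fail}. Since $pr/\sigma=\beta$, Lemma~\ref{lem:comp} with $J=\{j>j_0\}$ gives a learner that attains $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:speedup}}

Part 1 is trivial if $\theta=0$. Otherwise it is Corollary~\ref{cor:ratio} with $\rho=1$ and $A=\theta$.

For part 2, choose a rational $c\in(\theta,\alpha^*)$. Choose a rational $\sigma\in(0,p)$ close enough to $p$ that \eqref{eq:params} holds. Choose rationals $r(1)<r(2)<\cdots$ converging to $\alpha^*$, with $r(1)\ge\alpha^*\sigma/p$.

There are countably many learners $\cA_1,\cA_2,\dots$. Assign the stages to them so that each learner receives infinitely many. Each learner $\cA_l$ has a \emph{current level}, which is initially $l$. At a stage $j$ assigned to $\cA_l$, put $U_j=\cA_l$, let $k_j$ be its current level, and put $r_j=r(k_j)$. If the resulting cell is a trap, increase the level of $\cA_l$ by one. Let $\cD$ be the distribution constructed.

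\emph{Every learner has exponent below $\alpha^*$.} If $\cA_l$ receives infinitely many traps, then $e(\cA_l,\cD)\le c<\alpha^*$ by \eqref{eq:fail}. Otherwise its level settles at some $k$, and all its later cells are clean. Then \eqref{eq:fail} gives $e(\cA_l,\cD)\le r(k)<\alpha^*$.

\emph{Every $\gamma\in(0,\alpha^*)$ is attained.} Choose $K$ with $r(K)>\gamma$. Only the learners $\cA_l$ with $l<K$ ever have a level below $K$, and each of them receives at most one trap per level. So there is a $j_0$ such that every cell in $J=\{j>j_0:k_j<K\}$ is clean. These cells have $pr_j/\sigma\ge\alpha^*>\gamma$. Every $j>j_0$ outside $J$ has $r_j\ge r(K)$, which exceeds $\gamma(1+1/j)$ for large $j$. Thus Lemma~\ref{lem:comp} applies.

It follows that $\alpha^*(\cD)=\alpha^*$, and that no learner has this exponent. \qed

\end{document}
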